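# The Minimax Time of Asynchronous Federated Zeroth-Order Optimization on Smooth PL Problems, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated zeroth-order optimization trains a shared model from loss values computed by clients with different data and different speeds. We determine how long this must take, up to logarithmic factors, when every sample loss is smooth and the objective satisfies the Polyak–Łojasiewicz (PL) condition. Evaluations are exact and take known client-dependent times, and communication is free. For $N$ clients with $n$ samples each, dimension $d$ and condition number $\kappa$, the minimax time is

$$\tilde\Theta\Big(\kappa M_1+d\kappa\sqrt{n/N}\,M_2+dn\,M_\infty\Big),$$

where $M_1,M_2,M_\infty$ are the mean, root mean square and maximum of the evaluation times. We also determine the minimax time for the population risk when clients can draw and reuse samples whose gradient noise has a bounded $p$-th moment, $1<p\le2$. The lower bounds cover all adaptive randomized algorithms once $d$ exceeds a constant times a squared logarithm of the problem parameters.

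## 1 Introduction

In federated learning with black-box losses, clients can evaluate their losses but cannot differentiate them. Fang et al. [1] introduced FedZO for this setting. Chen, Chen, Gu and Deng [2] studied its generalization and optimization errors under smoothness, heavy-tailed noise and the PL condition, including an asynchronous variant. One of their aims was to close the gap to first-order rates. Their analysis uses more than $d$ directions per client in every iteration, which costs as much as a full finite-difference gradient. It describes asynchrony by the maximum delay and gives no lower bound. This leaves open how much time a federation really loses by having no gradients.

For gradient oracles, Tyurin and Richtárik [3] introduced the fixed computation model and found optimal times under bounded variance. Asynchronous methods attain these times with heterogeneous data [4], and Wu and Luo [5] treat heavy tails with homogeneous data. On one machine, first-order lower bounds are known for PL functions [6], stochastic problems [7] and individually smooth finite sums [8]. Variance reduction under heavy tails is studied in [9, 10].

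Lower bounds for exact values are more delicate, since one real number can carry unlimited information. Peng, Tang and Jia [11] prove dimension-dependent nonconvex bounds for deterministic methods. Xia and Yuan [12] prove exact-value bounds for randomized methods seeking stationary points on one machine. We claim no novelty for that single-function case. To our knowledge, the joint dependence on dimension, clients, samples and speeds has not been determined. Our contributions, for smooth PL problems in the fixed computation model, are as follows.

- *Empirical risk.* We characterize the minimax time up to logarithms. With equal speeds and one loss per client, it is $\tilde\Theta(\kappa+d+d\kappa/\sqrt N)$. Function values are then as fast as gradients exactly when $N\gtrsim d^2$ and $\kappa\gtrsim d$, up to logarithms.
- *Population risk.* We give the corresponding characterization for excess risk under heavy-tailed noise. The only term that depends on the tail index has no factor of $d$ or $\kappa$.
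- *A hard instance in small dimension.* We construct a globally PL function that forces about $\kappa$ sequential discoveries, each costing about $d$ exact values. It needs only $d\ge C\Lambda^2$, where $\Lambda$ is a logarithm of the problem parameters. It therefore covers the regime $d\ll\kappa$, which chains with one orthogonal direction per link cannot reach.

Several ingredients come from earlier work. The algorithm uses normalized steps with gradient differences [13] and a dyadic arrangement of those differences [14]. The factor $d/\sqrt N$ is familiar from synchronous compressed optimization [15], where lower bounds are known for convex problems with prescribed compressors [16]. Our lower bound uses random hidden directions and a soft projection [17]. It reduces a value query to one linear measurement, as in [12], and spreads a direction weakly over many components, as in [8]. Its recursion is in the spirit of hard instances on cubes [18].

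## 2 Preliminaries

Client $i\in[N]$ has a loss $f_i(w;z)$, $w\in\mathbb R^d$, and a data distribution $\mathcal D_i$. The objective is

$$F(w)=\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\mathbb E_{z\sim\mathcal D_i}f_i(w;z),\qquad F^*=\inf F.$$

We consider two problems.

- In the **empirical problem**, $\mathcal D_i$ is uniform on $n$ stored samples, which can be addressed by index.
- In the **population problem**, client $i$ can draw independent samples from $\mathcal D_i$ for free, keep them and reuse them.

An algorithm learns about losses and samples only through *evaluations*. Client $i$ chooses a point $w$ and one of its samples $z$, and obtains the exact value $f_i(w;z)$ after $\tau_i>0$ time units. Each client runs one evaluation at a time. Communication and all other computation are instantaneous. Algorithms may be randomized, and each decision may depend on all values returned so far to any client. The $\tau_i$ and the parameters below are known.

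We write

$$M_q=\Big(\frac1N\sum_i\tau_i^q\Big)^{1/q},\qquad M_\infty=\max_i\tau_i .$$

**Remark 1.** If $f$ is $\beta$-smooth, then $(f(w+\mu v)-f(w))/\mu$ is within $\beta\mu\|v\|^2/2$ of $\langle\nabla f(w),v\rangle$. Two evaluations therefore give a directional derivative to any prescribed accuracy $\zeta>0$. We call this a *probe*.

## 3 Evaluating the Minimax Time

**Assumption 1 (Smoothness).** Every $f_i(\cdot;z)$ has a $\beta$-Lipschitz gradient, and $\nabla F_i=\mathbb E\nabla f_i(\cdot;z)$.

**Assumption 2 (Heavy-tailed noise; population problem only).** For some $p\in(1,2]$ and $\sigma>0$, and all $i$ and $w$,
$$\mathbb E\|\nabla f_i(w;z)-\nabla F_i(w)\|^p\le\sigma^p.$$

**Assumption 3 (PL condition).** For some $\alpha\in(0,\beta]$ and all $w$, we have $\|\nabla F(w)\|^2\ge2\alpha(F(w)-F^*)$. Moreover, $F(0)-F^*\le\Delta$.

We assume neither bounded gradients nor any similarity between clients.

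**Definition 1.** Fix $0<\varepsilon\le\Delta/4$. The minimax time, $T_{\rm emp}$ or $T_{\rm pop}$, is the infimum of the times by which some algorithm outputs $\hat w$ with $F(\hat w)-F^*\le\varepsilon$ with probability at least $2/3$, on every instance satisfying the assumptions.

Put

$$\kappa=\beta/\alpha,\qquad s=\sigma/\sqrt{\alpha\varepsilon},\qquad \Lambda=\log\big(e\,d\,nN\kappa(1+s)\big).$$

In the empirical problem, set $p=2$ and delete every term containing $\sigma$ or $s$. In the population problem, set $n=1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. The notation $\tilde\Theta$ hides powers of $\Lambda$ and $\log(\Delta/\varepsilon)$.

### 3.1 Empirical Risk

**Theorem 1.** *Under Assumptions 1 and 3, let*

$$\Phi_{\rm emp}=\kappa M_1+d\kappa\sqrt{n/N}\,M_2+dn\,M_\infty .$$

*(a) In every dimension, $T_{\rm emp}\le C(\Lambda\log(\Delta/\varepsilon))^C\,\Phi_{\rm emp}$.*

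*(b) If $d\ge C\Lambda^2$, then $T_{\rm emp}\ge c\Lambda^{-5}\Phi_{\rm emp}$.*

*(c) If $d\ge C\Lambda^2$, time $c\Lambda^{-3}\kappa M_1$ is necessary even when evaluations also return gradients.*

The first term is the cost of sequential progress, and gradients do not remove it. The second is the cost of tracking a moving gradient through scalar measurements. The third is the time the slowest client needs to compute one full local gradient. It is the only term involving the maximum delay, and it is not multiplied by $\kappa$.

**Corollary 1.** *Under the conditions of Theorem 1(b), the following hold.*

*(a) If $n=1$ and all $\tau_i=1$, the minimax time is $\tilde\Theta(\kappa+d+d\kappa/\sqrt N)$ with values and $\tilde\Theta(\kappa)$ with gradients.*

*(b) On one machine, minimizing a PL average of $n$ individually smooth functions takes $\tilde\Theta(dn+d\kappa\sqrt n)$ exact values.*

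### 3.2 Learning Guarantees with Heavy Tails

**Theorem 2.** *Under Assumptions 1–3, let*

$$\Phi_{\rm pop}=\kappa M_1+\frac{d\kappa}{\sqrt N}M_2+dM_\infty+\frac{d(\kappa s+s^2)}{N}M_1+\frac{s^{p/(p-1)}}{N}M_{p-1}.$$

*(a) In every dimension, $T_{\rm pop}\le C(\Lambda\log(\Delta/\varepsilon))^C\,\Phi_{\rm pop}$.*

*(b) If $d\ge C\Lambda^2$, then $T_{\rm pop}\ge c\Lambda^{-5}\Phi_{\rm pop}$.*

*(c) In every dimension, time $c\,s^{p/(p-1)}M_{p-1}/N$ is necessary even when evaluations also return gradients.*

Whenever the last term dominates, values are as fast as gradients up to logarithms. The hard instances for the other terms have bounded noise, and for $p=2$ the last term is redundant. The formula with $p=2$ therefore also holds for the sub-Weibull noise considered in [2], with a fixed tail parameter and with $\sigma$ as the scale.

**Corollary 2.** *Drop the PL inequality, keep $F(0)-F^*\le\Delta$, and ask for $\|\nabla F(\hat w)\|\le\gamma$, where $2\gamma^2\le\beta\Delta$. Parts (a) and (b) of Theorems 1 and 2 hold with $\kappa=\beta\Delta/(2\gamma^2)$, $s=\sqrt2\sigma/\gamma$ and $\varepsilon=\Delta/4$.*

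Table 1: Optimal complexities up to logarithms. Stationarity results use the parameters of Corollary 2.

| Result | Oracle | Setting | Smoothness | Complexity |
|---|---|---|---|---|
| [3] | gradients | $N$ clients, $p=2$ | $F$ | $\kappa M_\infty+\kappa s^2M_1/N$ |
| [8] | gradients | one machine, finite sum | each loss | $n+\kappa\sqrt n$ |
| Theorem 1 | values | $N$ clients, finite sums | each loss | $\Phi_{\rm emp}$ |
| Theorem 2 | values | $N$ clients, $p\in(1,2]$ | each loss | $\Phi_{\rm pop}$ |

## 4 An Asynchronous Algorithm

The server moves the model at constant speed, while each client tracks changes in its own gradient on $J$ time scales.

Client $i$ divides time into slots of length $h_i=4J\tau_i$. In each slot, it gives four evaluations to each level $j=0,\dots,J-1$. For $r\ge2$, *job* $(i,j,r)$ runs during $[(r-1)2^jh_i,\ r2^jh_i]$. It estimates the mean over $z\sim\mathcal D_i$ of

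$$X(z)=\nabla f_i\big(w((r-1)2^jh_i);z\big)-\nabla f_i\big(w((\lfloor r/2\rfloor-1)2^{j+1}h_i);z\big).$$

Both points are known when the job starts, and each slot measures one coordinate of one $X(z)$. The result $Y_{i,j,r}$ is formed as follows.

- If $2^j<dn$, average $2^j$ independent copies of $d\,X_l(z)e_l$, with $l$ uniform in $[d]$ and $z\sim\mathcal D_i$.
- If $2^j\ge dn$, average the full vectors $X(z)$. Use all $n$ samples in the empirical problem, and $\lfloor2^j/d\rfloor$ fresh samples in the population problem.

Set $Y_{i,j,0}=Y_{i,j,1}=0$.

---

**Algorithm 1** (one stage, of duration $2H$)

**Require:** point $w_0$, horizon $H$, speed $\eta$, number of levels $J$, probe accuracy $\zeta$.

1. Spend time $H$ computing an estimate $g_0$ of $\nabla F(w_0)$, as in Appendix B.2.
2. Reset the clock and put $w(t)=w_0$ for $t\le0$. Clients run all jobs that end by time $H$.
3. For $t\in[0,H]$, the server sets
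$$g(t)=g_0+\frac1N\sum_{i=1}^N\sum_{j<J}Y_{i,j,\lfloor t/(2^jh_i)\rfloor},\qquad \dot w(t)=-\eta\frac{g(t)}{\|g(t)\|},$$
with $\dot w=0$ when $g=0$.

**Ensure:** $w(H)$.

---

Since $g$ is piecewise constant, the server makes finitely many updates.

**Theorem 3.** *Let Assumption 1 hold, together with Assumption 2 in the population problem. Let $\Phi$ be $\Phi_{\rm emp}$ or $\Phi_{\rm pop}$ accordingly. Fix $\delta\in(0,1)$ and $\gamma>0$, with $\sigma\le s\gamma$ in the population problem. There are $J$, $\zeta$ and $H\le C(\Lambda/\delta)^C\Phi$ such that, for every $w_0$ and every $\eta\le12\kappa\gamma/(\beta H)$,*

$$\mathbb E\|g(t)-\nabla F(w(t))\|\le\delta\gamma\qquad\text{for all }t\in[0,H].$$

## 5 Conclusion

For smooth PL problems of dimension at least $C\Lambda^2$, Theorems 1 and 2 determine the time needed for federated zeroth-order optimization up to logarithms. In the term proportional to $d\kappa$, heterogeneous clients reduce the cost by a factor $\sqrt N$ and no more. The exact logarithmic factors, unknown speeds, costly communication and inexact evaluations are not addressed.

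# Appendix

## A. Notations

| Notation | Description |
|---|---|
| $\tau_{(1)}\ge\dots\ge\tau_{(N)}$ | evaluation times in decreasing order |
| $L$, $\ell(v)$ | height of the tree and of node $v$; leaves have height $0$ |
| $v0$, $v1$ | left and right child of $v$ |
| $\prec$ | post-order: left subtree, right subtree, then the node |
| $K_v\in\mathbb R^k$ | hidden key of node $v$ |
| $K_{v,1},\dots,K_{v,E}$ | shares whose average is the key of a leaf $v$ |

## B. Proofs of Main Results

### B.1. Lemmas

**Lemma 1.** *Independent centered random vectors satisfy $\mathbb E\|\sum_jZ_j\|^p\le4\sum_j\mathbb E\|Z_j\|^p$ for $1\le p\le2$.*

**Proof.** Symmetrization and Jensen's inequality bound the left side by $2^p\,\mathbb E(\sum_j\|Z_j\|^2)^{p/2}$. The map $x\mapsto x^{p/2}$ is subadditive. $\square$

**Lemma 2.** *Let $K_1,\dots,K_E$ be independent $\mathcal N(0,\frac EkI_k)$ vectors with average $K$. An algorithm adaptively makes at most $q$ exact measurements of the form $\langle K_e,x\rangle$, and then outputs $\hat x$ with $\|\hat x\|\le1$. Then*

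$$\mathbb P\big(\langle K,\hat x\rangle\ge1/20\big)\le\sqrt2\exp\Big(-\frac{Ek}{6400q}\Big)+\exp\Big(-\frac k{3200}\Big),$$

*where the first term is zero if $q=0$.*

**Proof.** By Gram–Schmidt, we may assume that each direction $x_t$ is a unit vector orthogonal to the earlier directions used on the same $K_e$. Redundant measurements are skipped. Each answer $\xi_t$ is then conditionally $\mathcal N(0,E/k)$. Given the transcript, $K$ is Gaussian with mean $\bar K=E^{-1}\sum_t\xi_tx_t$ and covariance at most $I/k$.

Put $\omega=1/(Ek)$. For $\xi\sim\mathcal N(0,\omega)$, a unit vector $x$, any vector $m$ and $0<2\lambda\omega<1$, Gaussian integration gives

$$\mathbb E\exp(\lambda\|m+\xi x\|^2)\le(1-2\lambda\omega)^{-1/2}\exp\Big(\frac{\lambda\|m\|^2}{1-2\lambda\omega}\Big).$$

This also holds for a skipped step. Iterating yields $\mathbb E\exp(\lambda\|\bar K\|^2)\le(1-2\lambda q\omega)^{-1/2}$. With $\lambda=1/(4q\omega)$, Markov's inequality bounds $\mathbb P(\|\bar K\|\ge1/40)$ by the first term. The second term bounds $\mathbb P(\langle K-\bar K,\hat x\rangle\ge1/40)$. $\square$

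**Lemma 3.** *For $q\in\{1,2\}$, we have $\max_m m^{1/q}\tau_{(m)}\ge N^{1/q}M_q/\Lambda$.*

**Proof.** If the maximum is $x$, then $\sum_m\tau_{(m)}^q\le x^q\sum_m1/m\le x^q\Lambda$. $\square$

### B.2. Proof of Theorem 3

By letting clients idle, replace each $\tau_i$ with $\max\{\tau_i,M_{p-1}\}$. This changes the power means in $\Phi$ by constant factors. It also ensures that $\Phi/\min_i\tau_i\le e^{C\Lambda}$.

**Step 1: the initial estimate.** In the empirical problem, each client probes all $dn$ partial derivatives. This needs $H\ge2dnM_\infty$ and has error at most $d\zeta$.

In the population problem, assume $H\ge16dM_\infty$ and $d\zeta\le\sigma$. Put $m_i=\lfloor H/(16\tau_i)\rfloor\ge d$. All gradients in this step are taken at $w_0$. Client $i$ does three things.

*Centering.* It probes the full gradients of five samples. Among the five measured vectors, it chooses the one, $\bar g_i$, that is the center of the smallest ball containing three of them. If three of them lie within $x$ of $\nabla F_i$, then $\|\bar g_i-\nabla F_i\|\le3x$. The probability that three lie farther than $x$ is at most $10(2\sigma/x)^3$. Hence $\mathbb E\|\bar g_i-\nabla F_i\|^2\le C\sigma^2$.

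*Estimating norms.* It draws $z_1,\dots,z_{m_i}$. Write $X_k=\nabla f_i(w_0;z_k)-\bar g_i$. Probes along two fresh standard Gaussian directions give, up to error $2\zeta$, a planar vector of norm $\|X_k\|\chi_k$. Here the $\chi_k$ are independent with $\mathbb E\chi_k=\mathbb E\chi_k^{-1}=\sqrt{\pi/2}$. Let $\omega_k>0$ be the measured norm plus $3\zeta$, and let $\bar\omega$ be the average of the $\omega_k$. Then

$$\|X_k\|\chi_k\le\omega_k\le\|X_k\|\chi_k+5\zeta.$$

*Importance sampling.* Independently $m_i$ times, it draws $k$ with probability $\omega_k/(m_i\bar\omega)$ and a uniform coordinate $l$, and uses one probe to form $(\bar\omega/\omega_k)\,d\,X_{k,l}e_l$. It reports $\bar g_i$ plus the average of these vectors.

This takes $10d+6m_i\le16m_i$ evaluations. The server averages the reports to get $g_0$.

Since $\mathbb E[\bar\omega/\omega_k]=1$ over the choice of $k$, the final probes contribute expected error at most $d\zeta$. With exact final probes, one draw has conditional mean $m_i^{-1}\sum_kX_k$ and second moment $d\bar\omega\,m_i^{-1}\sum_k\|X_k\|^2/\omega_k$. Averaging over the $\chi_k$ bounds this second moment by $CdV_i^2$, where $V_i=\sigma+m_i^{-1}\sum_k\|X_k\|$.

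Let $\xi_k=\nabla f_i(w_0;z_k)-\nabla F_i$. Then $V_i\le B_i+|Z_i|$, where

$$B_i=2\sigma+\|\bar g_i-\nabla F_i\|,\qquad Z_i=\frac1{m_i}\sum_k\big(\|\xi_k\|-\mathbb E\|\xi_k\|\big).$$

We have $\mathbb EB_i^2\le C\sigma^2$, and Lemma 1 gives $\mathbb E|Z_i|^p\le C\sigma^pm_i^{1-p}$. Given the samples, the importance-sampling errors of different clients are independent and centered. Their average therefore has expected norm at most

$$\frac CN\,\mathbb E\Big(\sum_i\frac d{m_i}V_i^2\Big)^{1/2}\le\frac{C\sigma}N\Big[\Big(\sum_i\frac d{m_i}\Big)^{1/2}+\Big(\sum_im_i^{1-p}\Big)^{1/p}\Big].$$

For the $Z_i$ we used $d\le m_i$ and $\|\cdot\|_2\le\|\cdot\|_p$. By Lemma 1, the last term also bounds the error of the averaged sample means. Hence

$$\mathbb E\|g_0-\nabla F(w_0)\|\le C\sigma\Big[\Big(\frac{dM_1}{NH}\Big)^{1/2}+\Big(\frac{M_{p-1}}{NH}\Big)^{(p-1)/p}\Big]+d\zeta.\tag{1}$$

**Step 2: tracking.** Suppose $2^J\min_i\tau_i\ge H$. Fix $t\in[0,H]$ and put $t_{ij}=(\lfloor t/(2^jh_i)\rfloor-1)2^jh_i$. Then

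$$0\le t-t_{i0}\le2h_i,\qquad 0\le t_{ij}-t_{i,j+1}\le2^{j+1}h_i,\qquad t_{iJ}\le0.$$

The level-$j$ job used at time $t$ estimates $\nabla F_i(w(t_{ij}))-\nabla F_i(w(t_{i,j+1}))$. These differences telescope to $\nabla F_i(w(t_{i0}))-\nabla F_i(w_0)$. The path is $\eta$-Lipschitz, so replacing $t_{i0}$ with $t$ costs at most $2\beta\eta h_i$.

Each job's result is within $2d\zeta$ of its version with exact derivatives at the same points. We bound the variance of that version, using $\|X\|\le2^{j+1}\beta\eta h_i$.

- If $2^j<dn$, the variance is at most $2^{-j}d\,\mathbb E\|X\|^2\le4d^2n(\beta\eta h_i)^2$.
- If $2^j\ge dn$ in the empirical problem, the variance is zero.
- If $2^j\ge d$ in the population problem, we have $\|X-\mathbb EX\|\le2^{j+2}\beta\eta h_i$ and $\mathbb E\|X-\mathbb EX\|\le2\sigma$. The variance is at most $2^{j+3}\beta\eta h_i\sigma/\lfloor2^j/d\rfloor\le16d\sigma\beta\eta h_i$.

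Order all jobs by their deterministic starting times. The two points of a job depend only on the randomness of $g_0$ and of earlier jobs, while its own samples and coordinates are fresh. The errors of the exact versions are therefore martingale differences. The set of jobs used at time $t$ is deterministic, so their variances add.

Using $\beta\eta\le12\kappa\gamma/H$ and $\sigma\le s\gamma$, the expected error beyond that of $g_0$ is at most

$$CJ^2\gamma\Big[\frac{\kappa M_1}H+\frac{d\kappa\sqrt{n/N}M_2}H+\Big(\frac{d\kappa sM_1}{NH}\Big)^{1/2}\Big]+2Jd\zeta.\tag{2}$$

**Step 3: parameters.** Take $H=A\Phi$ with $A\ge16$. By (1) and (2), the total error is at most $CJ^2\gamma A^{-(p-1)/p}+3Jd\zeta$. This is at most $\delta\gamma$ for $A=(CJ^2/\delta)^{p/(p-1)}$ with a sufficiently large $C$, and for sufficiently small $\zeta$. Finally, $J=\lceil C'(\Lambda+\log(1/\delta))\rceil$ with $C'$ large enough ensures $2^J\min_i\tau_i\ge H$. $\square$

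### B.3. Proofs of Theorems 1(a) and 2(a)

For almost every $t$,

$$\frac d{dt}F(w(t))\le-\eta\|\nabla F(w(t))\|+2\eta\|g(t)-\nabla F(w(t))\|.\tag{3}$$

Suppose $F(w_0)-F^*\le D$ with $D\ge\varepsilon$. Apply Theorem 3 with $\gamma=\sqrt{\alpha D}$ and $\eta H=\sqrt{2D/\alpha}$. This is allowed because $\beta\eta H=\sqrt2\kappa\gamma$.

By Markov's inequality, the time average of the tracking error is at most $\gamma/12$ with probability at least $1-12\delta$. On this event, the last term of (3) integrates to at most $D/4$.

If the gap exceeded $D/4$ throughout the stage, the PL condition would give $\eta\int_0^H\|\nabla F\|\ge D$. The final gap would then be at most $D/4$, a contradiction. So the gap is at most $D/4$ at some time, and at most $D/2$ at the end.

Run $S=\lceil\log_2(\Delta/\varepsilon)\rceil$ stages with $D=\Delta,\Delta/2,\dots$ and $\delta=1/(36S)$. A union bound completes the proof. $\square$

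### B.4. The Hard Function

The function forces an algorithm to traverse a binary tree in post-order. Each node has a hidden key, and a linear hint about that key appears only after the preceding key has been found. A node's key certifies that its whole subtree is complete, so the coordinates used inside the subtree can be reused.

**Construction.** Take a complete binary tree of height $L\ge1$. Split $w$ into $2L+1$ blocks of dimension $k=\lfloor d/(2L+1)\rfloor$, ignoring any remaining coordinates. The root reads one block. At each height below $L$, all left children read one block and all right children read another. Let $w_{[v]}$ be the block read by $v$.

Internal nodes have keys $K_v\sim\mathcal N(0,I_k/k)$. Each leaf has $E$ shares $K_{v,e}\sim\mathcal N(0,\frac EkI_k)$, and its key $K_v$ is their average. All internal keys and all shares are independent. The keys are *regular* if

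$$3/4\le\|K_v\|^2\le2\quad\text{and}\quad\|K_{v,e}\|^2\le2E\qquad\text{for all }v,e.$$

By chi-square tail bounds, regularity fails with probability at most $C2^LE\exp(-ck)$.

Put

$$\rho(u)=\frac u{\sqrt{1+\|u\|^2}},\qquad u_v=2^{-\ell(v)/2}w_{[v]},\qquad y_v=20\langle K_v,\rho(u_v)\rangle.$$

Let $\Gamma(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define

$$a(y)=\Gamma(y-2),\quad b(y)=\Gamma(y-3),\quad\phi(y)=\Gamma\Big(\frac{y-1}4\Big),\quad\psi(y)=\frac12+\frac y{80}.$$

Write $a_v=a(y_v)$, and similarly $b_v,\phi_v,\psi_v$. For regular keys, all four lie in $[0,1]$.

Let $W_\ell=(\ell+1)2^{\ell+1}$. For a node $v$ of height $\ell$, define

$$Q_v=\begin{cases}\psi_v,&\ell=0,\\ R_{v0}+b_{v0}\big(R_{v1}+2^\ell b_{v1}\psi_v\big),&\ell>0,\end{cases}$$

$$R_v=(1-a_v)Q_v+a_v(W_\ell-2^\ell)+2^\ell\phi_v.$$

Since $2W_{\ell-1}+2^\ell=W_\ell-2^\ell$, induction gives

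$$0\le Q_v\le W_\ell-2^\ell,\qquad0\le R_v\le W_\ell.\tag{4}$$

These bounds hold for arbitrary values of $a_v,b_v,\phi_v,\psi_v$ in $[0,1]$.

Let $R=R_{\rm root}$ and define

$$G=W_L-R+P,\qquad P=\sum_{\text{blocks }r}\big(\|w_r\|-2^{\ell(r)/2}\big)_+^2,$$

where $\ell(r)$ is the height of the nodes reading block $r$. Since $P$ is the squared distance to a convex set, it is $2$-smooth and $\|\nabla P\|^2=4P$.

Let $\Pi_v$ be the coefficient of $R_v$ in $R$. It is the product of

- $1-a_{v'}$ over all proper ancestors $v'$ of $v$, and
- $b_{v'}$ over all left siblings $v'$ of $v$ or of its ancestors.

Finally, obtain $G_e$ from $G$ by replacing $K_v$ with $K_{v,e}$ inside $\psi_v$ at every leaf, and nowhere else:

$$G_e=G-\frac14\sum_{v\text{ leaf}}\Pi_v(1-a_v)\langle K_{v,e}-K_v,\rho(u_v)\rangle.\tag{5}$$

The average of the $G_e$ is $G$.

**Lemma 4.** *For regular keys, the following hold.*

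*(a) $G$ is $CL$-smooth. Each $G_e-G$ is $C\sqrt E$-Lipschitz and $C\sqrt E$-smooth.*

*(b) $\min G=0$, $G(0)\le W_L$, and $\|\nabla G\|^2\ge2c_0G/W_L$ everywhere, for an absolute constant $c_0>0$.*

**Proof.** Call $v$ *live* at $w$ if $\Pi_v>0$. This means that $y_{v'}<3$ for its proper ancestors, and $y_{v'}>3$ for the left siblings listed above.

Two distinct live nodes of equal height must be siblings. Indeed, let $x$ be their lowest common ancestor. The node on the right forces $y_{x0}>3$, so the node on the left cannot be a proper descendant of $x0$. Therefore **each block is read by at most one live node**.

Regard the $y_v$ as independent variables, and write $\partial_v=\partial/\partial y_v$. For $v$ of height $\ell$,

$$\partial_vR=\Pi_v\Big[a'(y_v)(W_\ell-2^\ell-Q_v)+(1-a_v)\partial_vQ_v+2^\ell\phi'(y_v)+b'(y_v)\Xi_v\Big].\tag{6}$$

Here $\Xi_{\rm root}=0$. For the children of a node $x$, we have $\Xi_{x0}=R_{x1}+2^{\ell(x)}b_{x1}\psi_x$ and $\Xi_{x1}=2^{\ell(x)}\psi_x$. Every term in (6) is nonnegative. Moreover, $\partial_vR=0$ unless $v$ is live and $y_v<5$.

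*(a)* The function $R$ is affine in each of the parameters $a_v,b_v,\phi_v,\psi_v\in[0,1]$ separately. A parameter of a non-root node affects $R$ only through the value $R_x$ of its parent $x$, whose coefficient lies in $[0,1]$. By (4), the derivative with respect to any parameter at height $\ell$ is therefore at most $W_{\ell+1}$ in absolute value. A mixed second derivative is a difference of two such first derivatives. Consequently,

$$|\partial_vR|\le CL2^{\ell(v)},\qquad|\partial_v\partial_{v'}R|\le CL2^{\min\{\ell(v),\ell(v')\}}.$$

Also, $\|\nabla y_v\|\le C2^{-\ell(v)/2}$ and $\|\nabla^2y_v\|\le C2^{-\ell(v)}$.

Since $\nabla y_v$ never vanishes, the set where some $y_v\in\{1,\dots,5\}$ has measure zero. Near any other point, $R$ is smooth and depends only on the live variables. The Hessian block for heights $\ell,\ell'$ thus has norm at most $CL2^{-|\ell-\ell'|/2}$. There are at most two blocks per height, so summing along block rows gives $\|\nabla^2R\|\le CL$. As $\nabla R$ is locally Lipschitz, this almost-everywhere bound proves smoothness.

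In (5), at most two leaves are live. Each product $\Pi_v(1-a_v)$ has at most two factors per height. Its gradient and Hessian are bounded by $C$, because $\sum_\ell2^{-\ell/2}<\infty$. Together with $\|K_{v,e}-K_v\|\le C\sqrt E$, this proves the claims about $G_e-G$.

*(b)* By (4), $G\ge0$ and $G(0)\le W_L$. Taking $u_{\rm root}=K_{\rm root}/\|K_{\rm root}\|$ and all other blocks zero gives $y_{\rm root}\ge5$ and $P=0$. Hence $\min G=0$.

We first show that $\nabla P$ cannot cancel $\nabla R$. Consider a block in which both are nonzero, and let $v$ be its live node. Then $y_v<5$ and $\|u_v\|>1$, so

$$\langle K_v,u_v/\|u_v\|\rangle\le\sqrt2/4\le\|K_v\|/2.$$

Decomposing $K_v$ orthogonally to and along $u_v$ gives

$$\nabla y_v=\frac{20\cdot2^{-\ell(v)/2}}{\sqrt{1+\|u_v\|^2}}\Big(K_v^\perp+\frac{K_v^\parallel}{1+\|u_v\|^2}\Big).\tag{7}$$

The cosine between $\nabla y_v$ and $u_v$ is therefore at most $1/2$. In this block, $\nabla R$ and $\nabla P$ are positive multiples of these two vectors. Summing over blocks,

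$$\|\nabla G\|^2\ge\tfrac12\big(\|\nabla R\|^2+\|\nabla P\|^2\big)=\tfrac12\|\nabla R\|^2+2P.\tag{8}$$

Put $U=W_L-R\in[0,W_L]$. We claim that some node satisfies

$$(\partial_vR)^2\ge c\,4^{\ell(v)}U/W_L.\tag{9}$$

If $y_{\rm root}>4$, then $U=2^L(1-\phi_{\rm root})$. The root satisfies (9), because $(\phi')^2\ge c(1-\phi)$ on $[4,\infty)$.

Otherwise, descend from the root while maintaining $\Pi_v=1$ and $y_v\le4$.

- If $y_v\ge2$, stop. Here $\phi'(y_v)\ge c$.
- If $y_v<2$ and some child has $y\le4$, move to the leftmost such child. The invariant is preserved.
- Otherwise, stop. Here $a_v=0$, and either $v$ is a leaf or $b_{v0}=b_{v1}=1$. Thus $\partial_vQ_v=2^{\ell(v)}/80$.

At the stopping node, (6) gives $\partial_vR\ge c2^{\ell(v)}$. This proves (9).

If this node has $\|u_v\|\le2$, then (7) and (9) give $\|\nabla R\|^2\ge cU/W_L$. Otherwise $P\ge1\ge U/W_L$. In both cases, (8) gives $\|\nabla G\|^2\ge c(U+P)/W_L$. $\square$

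**Lemma 5.** *Suppose that $m$ clients, each with evaluation time at least $\tau$, can evaluate the functions $G_e$, and that the other clients give no information about the keys. Assume*

$$2^L\le\kappa,\qquad E\le nN(1+s)^2,\qquad d\ge C\Lambda^2.$$

*Let $q$ be an integer with $0\le q\le c_1Ek/(m\Lambda)$, where $c_1$ is a small absolute constant. If $\hat w$ is output before time $2^{L-1}(q+1)\tau$, then with probability at least $0.9$ the keys are regular and $G(\hat w)\ge W_L/2$. For $q=0$, this also holds when evaluations return gradients.*

**Proof.** Say that $w$ is *behind* a leaf $x$ if $y_v(w)<1$ for all $v\succeq x$. Then $a_v=b_v=\phi_v=0$ for these nodes.

For each $v\succ x$, the hint $\psi_v$ is multiplied in $R$ by $b_{v^-}$, where $v^-$ is the predecessor of $v$. Indeed, if $v$ is internal then $v^-=v1$. If $v$ is a leaf, then $b_{v^-}$ is a factor of $\Pi_v$. Since $v^-\succeq x$, all these hints drop out. On the open set of points behind $x$,

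$$G_e(w)=A_{x,e}(w)-B_x(w)\langle K_{x,e},\rho(u_x)\rangle.\tag{10}$$

The functions $A_{x,e}$ and $B_x$ are defined on all of $\mathbb R^d$ by setting the above parameters to zero. They depend only on the keys and shares of nodes $v\prec x$.

Let $x_1\prec\dots\prec x_{2^{L-1}}$ be the leaves in the root's left subtree. Divide time into half-open phases of length $(q+1)\tau$. Consider a simulated run in which every evaluation *started* in phase $j$ is answered, after its usual delay, by the right side of (10) with $x=x_j$.

Fix a point chosen in phase $j$: either a given client's $r$-th query in that phase, or the output. Take it to be $0$ if it does not exist. This point is independent of $K_v$ for every $v\succ x_j$. Each client can both start and finish at most $q$ evaluations within the phase. So, given the keys and shares preceding $x_j$, the point depends on the shares of $x_j$ through at most $mq$ adaptive linear measurements. By Lemma 2, for every $v\succeq x_j$,

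$$\mathbb P(y_v\ge1)\le\sqrt2\exp\Big(-\frac{\Lambda}{6400c_1}\Big)+\exp\Big(-\frac k{3200}\Big).$$

There are at most $2^{L+1}(2^{L-1}m(q+1)+1)\le\exp(C\Lambda)$ pairs of a point and a node. Also $k\ge cd/\Lambda$. Choose $c_1$ small and the constant in $d\ge C\Lambda^2$ large. Then, with probability at least $0.9$, the keys are regular and every point is behind the leaf of its phase.

On this event, (10) shows inductively that the simulated and true runs coincide. The output has $y<1$ at both the root and its left child. Hence $R\le W_{L-1}\le W_L/2$.

If $q=0$, no evaluation started in a phase returns during that phase. The same argument then applies when the simulation also returns the gradient of (10). $\square$

### B.5. Proofs of the Lower Bounds in Theorems 1 and 2

Write $T$ for the minimax time. In Steps 2 and 3, a random instance is valid and defeats the algorithm with probability at least $0.9$. Some fixed valid instance then defeats it with at least that probability.

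**Step 1: the slowest client.** Give every sample the loss $\frac\alpha2\|w\|^2$. Add $\pm2N\sqrt{\alpha\varepsilon}\,w_1$ to the losses of the slowest client. Both instances have initial gap $2\varepsilon$, and their sets of $\varepsilon$-optimal points are disjoint. They are indistinguishable before time $M_\infty$. Thus $T\ge M_\infty$, even with gradients.

For Steps 2 and 3, fix $m\in[N]$ and call the $m$ slowest clients *active*. Put $\tau=\tau_{(m)}$. Each active client has a uniform distribution on $\nu$ samples, where

$$\nu=n\ \text{ (empirical)},\qquad\nu=\max\{1,\lfloor c_2s^2m/N^2\rfloor\}\ \text{ (population)}.$$

Index the active samples by $e\in[E]$, with $E=m\nu$. In the population problem we reveal the index of each drawn sample, which can only help the algorithm.

In both steps, the gradient noise is zero if $\nu=1$, and at most $CN\sqrt{\nu\alpha\varepsilon/m}$ otherwise. Assumption 2 therefore holds when $c_2$ is small.

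**Step 2: one gradient.** Take $K_1,\dots,K_E$ and $K$ as in Lemma 2 with $k=d$, and put $r=2\sqrt{\varepsilon/\alpha}$. Give every sample the loss $\frac\alpha2\|w\|^2$. Subtract $\frac Nm\alpha r\langle K_e,w\rangle$ from the loss of active sample $e$. Then

$$F(w)-F^*=\frac\alpha2\|w-rK\|^2.$$

When $K$ and its shares are regular, the initial gap is at most $4\varepsilon$ and the noise obeys the bound above.

Each evaluation is one linear measurement. By Lemma 2, an output made before time $cd\nu\tau$ has $\langle K,\hat w/\|\hat w\|\rangle<1/20$, with $K$ and its shares regular, with probability at least $0.9$. Here $\hat w/\|\hat w\|$ is read as $0$ if $\hat w=0$. Its gap is then at least $2\varepsilon(3/4-1/400)>\varepsilon$. Therefore

$$T\ge c\,d\nu\tau.\tag{11}$$

**Step 3: the tree.** Choose $\lambda_1,\lambda_2>0$ by

$$\lambda_1=4\varepsilon/W_L,\qquad\lambda_1\lambda_2^2=\alpha W_L/c_0.$$

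Give active sample $e$ the loss $\frac Nm\lambda_1G_e(\lambda_2w)$, and give inactive clients the zero loss. Then $F(w)=\lambda_1G(\lambda_2w)$.

For regular keys, Lemma 4 shows that $F$ is $\alpha$-PL with initial gap at most $4\varepsilon$. Since $\lambda_1\lambda_2=2\sqrt{\alpha\varepsilon/c_0}$, the noise obeys the bound above. Every loss is $\beta$-smooth provided that

$$C_1L^22^L\le\kappa':=\frac{\kappa m}{N\sqrt E},\tag{12}$$

where $C_1\ge1$ is an absolute constant.

If $\kappa'\ge2C_1$, take the largest $L$ satisfying (12). Then $c\kappa'/\Lambda^2\le2^L\le\kappa$. Apply Lemma 5 with $q=\lfloor c_1\nu k/\Lambda\rfloor$, so that $q+1\ge c\nu d/\Lambda^2$. A value $G\ge W_L/2$ means a gap of at least $2\varepsilon$. Hence

$$T\ge c\Lambda^{-4}\kappa'\nu d\tau=c\Lambda^{-4}\,\frac{d\kappa\sqrt{m\nu}}N\,\tau.\tag{13}$$

If $\kappa'<2C_1$, then (13) follows from (11).

Now use the same construction with $E=1$, giving all active samples the loss $\frac Nm\lambda_1G(\lambda_2w)$. There is no noise, and $\kappa'=\kappa m/N$. Lemma 5 with $q=0$, or Step 1 if $\kappa'<2C_1$, gives

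$$T\ge c\Lambda^{-2}\kappa m\tau/N.\tag{14}$$

This bound holds even with gradients.

**Step 4: optimizing over $m$.** By (14) and Lemma 3, $T\ge c\Lambda^{-3}\kappa M_1$ in both problems. This proves Theorem 1(c).

In the empirical problem, (11) with $m=1$ gives the term $dnM_\infty$. Inequality (13) and Lemma 3 give the term $d\kappa\sqrt{n/N}M_2$. This proves Theorem 1(b).

In the population problem, $\nu\ge c(1+s^2m/N^2)$. So (11) and (13) give, for every $m$,

$$T\ge c\Lambda^{-4}d\,\tau_{(m)}\Big(1+\frac{\kappa\sqrt m}N+\frac{(\kappa s+s^2)m}{N^2}\Big).$$

Lemma 3 now yields the second, third and fourth terms of $\Phi_{\rm pop}$.

**Step 5: heavy tails.** Put

$$t_0=M_{p-1}(s/4)^{1/(p-1)},\qquad t_1=\frac{t_0^p}{4\sum_i\tau_i^{p-1}}=\frac{(s/4)^{p/(p-1)}M_{p-1}}{4N}.$$

We show that $T\ge t_1$. If $t_0<M_\infty$, then $t_1\le M_\infty$ and Step 1 applies.

Otherwise, put $\pi_i=(\tau_i/t_0)^p\le1$. Let a sample of client $i$ equal $\frac\sigma2\pi_i^{-1/p}$ with probability $\pi_i$, and $0$ otherwise. Consider the two instances

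$$f_i(w;z)=\frac\alpha2\|w\|^2\pm zw_1.$$

Both satisfy Assumption 2. The average of the clients' sample means is $\frac\sigma2(M_{p-1}/t_0)^{p-1}=2\sqrt{\alpha\varepsilon}$, so the two objectives are those of Step 1.

By time $t_1$, client $i$ has evaluated at most $t_1/\tau_i$ distinct samples. The probability that any evaluated sample is nonzero is at most $\sum_i\pi_it_1/\tau_i=1/4$. Outside this event, coupled runs on the two instances coincide, even with gradients. The two success probabilities therefore sum to at most $5/4<4/3$.

This proves Theorem 2(c) and completes Theorem 2(b). $\square$

### B.6. Proofs of the Corollaries

**Proof of Corollary 1.** The statements about values are substitutions in Theorem 1. With gradients, the lower bound is Theorem 1(c). For the upper bound, gradient descent with step $1/\beta$ multiplies the gap by at most $1-1/\kappa$ per unit of time. $\square$

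**Proof of Corollary 2.** For the lower bounds, put $\varepsilon=\Delta/4$ and $\alpha=2\gamma^2/\Delta$. On an $\alpha$-PL instance, every point with $\|\nabla F\|\le\gamma$ is $\varepsilon$-optimal. Theorems 1(b) and 2(b) therefore apply.

For the upper bounds, note that Theorem 3 does not use the PL condition. Run one stage from $0$ with $\delta=1/12$ and $\eta H=6\Delta/\gamma$, so that $\beta\eta H=12\kappa\gamma$. Output $w(t)$ at a uniformly random $t\in[0,H]$. Integrating (3) gives

$$\mathbb E\|\nabla F(w(t))\|\le\frac\Delta{\eta H}+2\delta\gamma=\frac\gamma3.$$

Markov's inequality completes the proof. $\square$
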